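# What Is One Interruption Worth? Test-Preemption versus Full Preemption on Identical Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling with testing, a job either runs for a known upper bound or is first tested, which reveals its processing time. For makespan minimization on $m$ identical machines, Albers and Eckl introduced *test-preemption*, which allows a job to be interrupted only at the end of its test. We ask whether this one interruption is as good as arbitrarily many, and show that for deterministic algorithms and $m\ge2$ it is not. For uniform testing times, the optimal test-preemptive competitive ratio is exactly $1+(\sqrt{4m^2+1}-1)/(2m)$. With full preemption the optimal ratio is strictly smaller: it lies between $2-\frac1{m+1}$ and $2-\frac1{m+2}$, also for general testing times. For uniform tests we further determine the exact test-preemptive ratio with any number of extra machines. To recover the single-machine ratio $\varphi\approx1.6180$, with uniform or general tests, a test-preemptive algorithm needs exactly $2m$ machines, while a preemptive one needs $\varphi m+O(1)$. We place no limit on computation time.

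## 1 Introduction

Makespan minimization on identical machines has been a standard problem of online scheduling since Graham [9] proved that List Scheduling is $(2-\frac1m)$-competitive. If the length of a job is learned only when it finishes, no deterministic algorithm does better, even with preemption [15].

In *scheduling with testing* [1, 6], a length can be learned in advance at a price. Job $j$ has an upper bound $u_j$, a testing time $t_j\ge0$ and a processing time $p_j\in[0,u_j]$. All $u_j$ and $t_j$ are known at time $0$. When starting a job, the algorithm decides whether to run it untested for time $u_j$, or to test it for time $t_j$ and afterwards execute it for time $p_j$. The value $p_j$ is revealed when the test ends. Tests are *uniform* if $t_j=1$ for all $j$.

Albers and Eckl [2] consider two kinds of preemption. In the *preemptive* setting a job may be interrupted and moved at any time. In the *test-preemptive* setting tests, executions and untested runs are indivisible, but an execution may take place later than its test and on another machine. In neither setting can a job use two machines at once.

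Their bounds for the two settings coincide: an upper bound of $2$ and a lower bound of $\max(\varphi,2-\frac2m+\frac1{m^2})$. The end of a test is also the only moment at which anything is learned about a job. This suggests our question: *is the interruption after the test the only one an algorithm needs?* We compare the settings by their competitive ratios and by the number of machines needed to reach the single-machine ratio $\varphi$.

### 1.1 Related Work

Dürr et al. [6] introduced the model and proved that $\varphi$ is the optimal deterministic ratio for the makespan on one machine with uniform tests. Albers and Eckl extended this to general tests [1] and began the study of parallel machines [2]. Their $2$-competitive Two Phases algorithm schedules first all tests and then all executions optimally. We know of no later improvement for the makespan in either preemptive setting.

Without preemption, the ratios of [2] have been reduced to $2.8019$ for general and $2.5276$ for uniform tests; see [8] and the overview in [7]. A version of the manuscript of Krekelberg et al. [12] gives a non-preemptive lower bound of $2-\frac1{2m}$, using indistinguishable jobs with a finite upper bound. Our lower bounds use instances of the same kind with other parameters. Test-preemptive schedules also appear in work on total completion time [5, 12].

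Resource augmentation was popularized by Kalyanasundaram and Pruhs [11]. Extra machines for the classical makespan problem are studied in [3, 4].

### 1.2 Contribution

Throughout, algorithms are deterministic and have unlimited computation time, as in [2]. The optimum has $m\ge2$ machines, and the algorithm has $M=m+e$ machines with $e\ge0$. Let

$$N=\Big\lfloor\frac{M}{e+1}\Big\rfloor,\qquad c_N=1+\frac{\sqrt{4N^2+1}-1}{2N}.$$

Call $(m,M)$ *exceptional* if $M=2m-1$, or if $M=m+1$ and $m$ is even. We prove that the optimal test-preemptive ratio for uniform tests is

$$R(m,M)=\begin{cases}2-\frac1{2N+1}&\text{if $(m,M)$ is exceptional,}\\ c_N&\text{otherwise.}\end{cases}$$

Without extra machines this is $c_m$. Table 1 lists our results, and Table 2 evaluates them for $M=m$.

**Table 1.** Bounds for $M$ online machines against $m$ offline machines. The lower bounds use uniform tests.

| Setting | Tests | Lower bound | Upper bound |
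|---|---|---|---|
| Test-preemptive | uniform | $R(m,M)$ | $R(m,M)$ |
| Test-preemptive, $M\ge2m$ | general | $\varphi$ | $\varphi$ |
| Preemptive | general | $\max\big(\varphi,1+\frac{m^2}{(m+1)M}\big)$ | $\max\big(\varphi,1+\frac{m(m+1)}{(m+2)M}\big)$ |

**Table 2.** Values for $M=m$. The previous upper bound was $2$.

| $m$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Test-preemptive, uniform tests, exact | 1.7808 | 1.8471 | 1.8828 | 1.9050 | 1.9512 |
| Preemptive, upper bound | 1.75 | 1.8 | 1.8333 | 1.8571 | 1.9167 |
| Preemptive, lower bound | 1.6667 | 1.75 | 1.8 | 1.8333 | 1.9091 |
| Lower bound of [2] | 1.6180 | 1.6180 | 1.6180 | 1.64 | 1.81 |

It follows that full preemption gives a strictly better ratio exactly when $M<2m$. With extra machines the difference need not vanish as $m$ grows. For uniform tests, the test-preemptive ratio stays at $c_2\approx1.7808$ throughout $3m/2\le M\le2m-2$, whereas the preemptive ratio is already $\varphi$ for $M\ge\varphi m$.

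Our algorithms build on Two Phases [2], threshold rules for testing [1, 6] and Graham's LPT rule [10]. The preemptive one also uses McNaughton's rule [13] and the level algorithm [14]. The main difficulty is a job whose test ends late and saves nothing. Leaving such jobs untested removes this risk, but it blocks machines that long executions may need. With test-preemption we resolve the conflict by counting operations in the optimal schedule. With full preemption it suffices to exempt one job from the threshold rule.

Section 2 treats test-preemption and Section 3 full preemption. The longer proofs are in the appendix.

### 1.3 Preliminary Definitions

Let $C$ be the optimal offline makespan on $m$ machines in the setting considered. Following [2], let $\rho_j=\min(t_j+p_j,u_j)$ and $\tau_j=\min(t_j,u_j)$, and let $p_j^A$ be the total time the algorithm spends on $j$. Then

$$\max(\tau_j,p_j)\le\rho_j\le C,\qquad \sum_j\rho_j\le mC.\tag{1}$$

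A job is *trivial* if $u_j\le t_j$ and *uncertain* otherwise. We may assume that optimal schedules run trivial jobs untested.

In a test-preemptive schedule, the *head* of an uncertain job is its first operation, that is, its test or its untested run. It has length at least $t_j$. The *piece* of a job is its last operation in the algorithm's schedule. It has length $p_j$ if the algorithm tests $j$, and $u_j$ otherwise.

OFF denotes an optimal non-preemptive algorithm for items of known length on $m$ machines. The next observation underlies Two Phases. It follows by deleting and shortening operations of an optimal schedule.

**Proposition 1 ([2]).** *In the test-preemptive setting, OFF schedules the lengths $\tau_j$ within time $C$. It also schedules within time $C$ any set of pieces consisting of executions and trivial jobs.*

## 2 Test-Preemptive Setting

In this section $c=c_N$ and $x=c-1$, so that $x^2+x/N=1$. This gives

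$$\frac1x=x+\frac1N,\qquad \frac Nx=N+\frac1c,\qquad 1-x=\frac{x}{Nc}=\frac1{2N+1/c}.\tag{2}$$

In particular $\frac1{2N+1}<1-x<\frac1{2N}$, and hence $x\ge\frac N{N+1}$. Also $x\ge1/\varphi$, so $cx\ge1$. The definition of $N$ gives

$$N(e+1)\le M\le(N+1)(e+1)-1,\qquad m\le N(e+1),\qquad (N+1)(m-1)\le NM-1.\tag{3}$$

The upper bound on $M$ equals $2Ne+1-(N-1)(e-1)$. For $e\ge1$, the inequality $M>2Ne$ therefore holds exactly if $e=1$ and $M$ is odd, or if $N=1$ and $M=2e+1$. In other words,

$$(m,M)\text{ is exceptional}\iff e\ge1\text{ and }M>2Ne,\tag{4}$$

and in that case $M=2Ne+1$.

### 2.1 Lower Bound

**Theorem 1.** *No deterministic test-preemptive algorithm is better than $R(m,M)$-competitive, even for uniform tests.*

*Proof.* Let $k,K$ be positive integers with $(k-1)M<km$ and $(k-1)M\le K(m-1)$, and let $u\ge K$. Run the algorithm on $(k-1)M+1$ jobs with $t_j=1$, $u_j=u$ and $p_j=0$. Some machine receives the first operations of at least $k$ jobs, so some job $f$ starts no earlier than $k-1$.

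If $f$ is untested, the makespan is at least $k-1+u$, while $C\le k$.

If $f$ is tested, change $p_f$ to $u$. The algorithm acts in the same way until this test ends, so its makespan is at least $k+u$. Offline, $f$ can run untested on its own machine while the other jobs finish by time $K$. Hence $C\le u$.

The ratio is thus at least

$$\min\Big(\frac{k-1+u}{k},\ \frac{k+u}{u}\Big).$$

By (3) we may take $k=K=N$ and $u=N/x$. Both terms then equal $c$ by (2).

For an exceptional pair we may take $k=2N$ and $K=u=2N+1$. The two conditions become $M>2Ne$ and $2M\ge(2N+1)(e+1)$, and they hold because $M=2Ne+1$ and $e\ge1$. The minimum is then $2-\frac1{2N+1}$. ∎

### 2.2 An Optimal Algorithm for the Uniform Case

Let $t_j=1$ for all jobs, and let $n$ be the number of uncertain jobs. If $n=0$, we use OFF. Otherwise write

$$n=(q-1)M+r,\qquad 1\le r\le M.$$

Testing all uncertain jobs would take $q$ *rounds* of unit length, and $C\ge\lceil n/m\rceil\ge q$. The *Rounds algorithm* runs one of three procedures, depending on $n$.

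**Procedure A** (used if $q\le N$).

1. If at most $(q-1)M$ jobs have $u_j>1/x$, test exactly these in $q-1$ rounds, run OFF on all pieces, and stop.
2. Test the $(q-1)M$ jobs with the largest upper bounds in $q-1$ rounds. Let $U$ be the set of the other $r$ uncertain jobs. Compute an optimal $m$-machine schedule $\Sigma$ for the instance in which $p_j=0$ for $j\in U$. Let $L$ be its makespan.
3. If $L\ge q/x$, test $U$ in round $q$, run OFF on all pieces, and stop.
4. For each machine of $\Sigma$, form a *bundle* from the pieces of those jobs outside $U$ whose last operation lies on that machine. Choose $r$ machines that carry exactly $q$ heads in $\Sigma$, and *defer* their bundles.
5. At time $q-1$, start the jobs of $U$ and the $m-r$ other bundles on $m$ separate machines. Test $j\in U$ if and only if $u_j>xL+1$, and in that case execute it right after its test.
6. At time $q$ all lengths are known. Append the deferred bundles to the $M$ machines so as to minimize the makespan.

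**Procedure B** (used if $q=2N$, $r\le e$ and $n>2Nm$).

1. Test any $(q-1)M$ uncertain jobs in $q-1$ rounds.
2. At time $q-1$, run OFF on their executions and the trivial jobs. Start each of the other $r$ jobs on an extra machine and complete it there, testing it if and only if $u_j\ge2N/x$.

**Procedure C** (used otherwise). Let $\alpha=1+1/c$.

1. If the $q$ largest upper bounds sum to at most $cq$, run all jobs untested using OFF, and stop.
2. Test exactly the jobs with $u_j\ge\alpha$, filling every round except possibly the last.
3. Whenever a machine is free and has no test left, start the longest available piece on it.

**Theorem 2.** *For uniform tests, the Rounds algorithm is $R(m,M)$-competitive in the test-preemptive setting.*

*Proof.* We analyze the procedures separately.

**Proposition 2.** *Procedure A is well defined and finishes by time $cC$.*

**Proposition 3.** *Procedure C finishes by time $R(m,M)\,C$.*

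These propositions are proved in Appendices A.1 and A.2. Since $c\le R(m,M)$, it remains to show that Procedure B finishes by $cC$.

There $C\ge2N+1$, and $2N-1\le2Nx\le xC$. By Proposition 1, OFF finishes by $2N-1+C\le cC$. Now consider a job $j$ on an extra machine.

- If it is untested, it ends by $2N-1+2N/x=2N+1+2Nx\le cC$.
- If it is tested and $\rho_j=1+p_j$, it ends by $2N-1+C\le cC$.
- If it is tested and $\rho_j=u_j$, then $C\ge2N/x$, and it ends by $2N+C\le cC$. ∎

### 2.3 General Tests on Twice as Many Machines

For $M\le2m-2$ we have $N\ge2$, and $R(m,2m-1)=5/3$. By Theorem 1, the ratio $\varphi$ therefore requires at least $2m$ machines. This number suffices for all testing times.

**Theorem 3.** *For general tests and $M\ge2m$, there is a $\varphi$-competitive test-preemptive algorithm.*

*Proof.* Let $L\le C$ be the makespan of OFF on the lengths $\tau_j$. For each nonempty machine $i$ of this schedule, let $f$ be a job on it with the largest $\tau_f$. Among its other jobs, choose an inclusion-maximal set $P$ with $\tau(P)\le L/\varphi$. Let $Q$ be the rest, and put $s=\tau(Q)$. We claim that

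$$\varphi s+\tau_f\le L.\tag{5}$$

This is clear if $Q=\emptyset$. Otherwise maximality gives $\tau(P)>L/\varphi-\tau_f$, so $s<L-L/\varphi=L/\varphi^2$. It also gives $L-\tau_f\ge\tau(P)+s>L/\varphi$. Together these imply (5).

Machine $i$ tests the jobs of $P$ and machine $m+i$ tests those of $Q$, except that trivial jobs are run untested. All of this ends by time $L/\varphi$. At that time OFF schedules all resulting executions on machines $1,\dots,m$. They end by $L/\varphi+C\le\varphi C$.

Job $f$ starts on machine $m+i$ at time $s$. If $s+u_f\le\varphi L$, we run it untested. Otherwise it is uncertain, and we test and execute it there. If $\rho_f=t_f+p_f$, it ends by $s+C\le\varphi C$. If $\rho_f=u_f$, then (5) gives

$$C\ge u_f>\varphi L-s\ge\varphi(s+t_f),$$

so it ends by $C/\varphi+C=\varphi C$. ∎

## 3 Results with Full Preemption

For the preemptive algorithm we redefine the parameters as

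$$x=\max\Big(\frac1\varphi,\frac{m(m+1)}{(m+2)M}\Big),\qquad c=1+x,\qquad\alpha=1+\frac1c.$$

If $S=\sum_j\tau_j$ is zero, all relevant information is free and we schedule optimally. Otherwise we scale time so that $S=m(m+1)$, and we put $A=S/m=m+1\le C$.

Call job $j$ *critical* if $u_j\ge\alpha t_j$, $t_j>2$ and $u_j<m+2$. If critical jobs exist, let $\ell$ be one with the largest testing time and put $t^*=t_\ell$. Otherwise there is no job $\ell$, and $t^*=2$. Let

$$W=\max\Big(A,\frac{S-t^*}{m-1}\Big)\in[m+1,m+2].$$

The *One Exception algorithm* tests exactly the jobs $j\ne\ell$ with $u_j\ge\alpha t_j$. It splits the work on each job into a *front* of known length $h_j$ and a *tail* of length $d_j=p_j^A-h_j$. Here $h_j=\tau_j$ for $j\ne\ell$, and $h_\ell=W-m\le2$. Let $T_0$ be the largest $\theta\ge0$ with $\sum_j\min(h_j,\theta)\ge M\theta$. Equality holds at $T_0$, and fewer than $M$ fronts are longer than $T_0$.

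1. Every front longer than $T_0$ runs on its own machine from time $0$ until it ends. The other fronts exactly fill the other machines during $[0,T_0]$, by McNaughton's wrap-around rule.
2. From time $T_0$ on, all machines not running a front work on the available tails of largest remaining length. Each tail runs at rate at most $1$, and tails of equal remaining length run at equal rates.

Between consecutive completions of fronts, the amounts processed in step 2 are known in advance. McNaughton's rule therefore turns the shared rates into a feasible schedule with no larger makespan.

**Theorem 4.** *For general tests, One Exception is $\max\big(\varphi,1+\frac{m(m+1)}{(m+2)M}\big)$-competitive in the preemptive setting.*

For $M=m$ this ratio is $2-\frac1{m+2}$. The proof is in Appendix A.3. The following lower bound is within $\frac{m}{(m+1)(m+2)M}$ of the upper bound.

**Theorem 5.** *No deterministic preemptive algorithm is better than $\max\big(\varphi,1+\frac{m^2}{(m+1)M}\big)$-competitive, even for uniform tests.*

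*Proof.* A single job with $u_j=\varphi$ gives the bound $\varphi$, as in [6].

Now take $m^2$ jobs with $t_j=1$, $u_j=m+1$ and $p_j=0$, and fix $\theta<m^2/M$. By time $\theta$, some job $f$ has received less than one unit of work. If $f$ is run untested, it ends after $\theta+m$, while $C=m$.

Otherwise change $p_f$ to $m+1$. Then $f$ ends after $\theta+m+1$. The other $m^2-1$ jobs fit on $m-1$ machines within time $m+1$, so $C=m+1$.

In both cases the ratio is at least $1+\theta/(m+1)$. Let $\theta$ tend to $m^2/M$. ∎

We can now answer our question.

**Corollary 1.** *Let $m\ge2$, and let tests be uniform or general. For $m\le M<2m$, the optimal deterministic ratio is strictly smaller with preemption than with test-preemption. For $M\ge2m$, both ratios equal $\varphi$. The least $M$ that admits the ratio $\varphi$ is $2m$ with test-preemption and $\varphi m+O(1)$ with preemption.*

*Proof.* For $M<2m$ we have seen that $R(m,M)>\varphi$. We compare $R(m,M)$ with the second term of Theorem 4.

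- If $e=0$, that term is $2-\frac1{m+2}\le2-\frac1{2m}<c_m$.
- If $e\ge1$, it is less than $1+m/M=2-e/M$. By (4), $e/M\ge\frac1{2N}$ for non-exceptional pairs and $e/M\ge\frac1{2N+1}$ for exceptional ones. Hence $2-e/M\le R(m,M)$.

The remaining claims follow directly from Theorems 1, 3, 4 and 5. ∎

The offline schedules in Theorem 1 use no preemption, while Theorem 4 holds against the fully preemptive optimum. The separation is therefore not caused by the change of benchmark.

## 4 Conclusion

On $m\ge2$ machines, the interruption after a test does not replace full preemption for deterministic algorithms. For uniform tests we determined the exact test-preemptive ratio for every number of machines and extra machines. For general tests we showed that the two settings have the same ratio exactly when the algorithm has at least twice as many machines as the optimum.

Two gaps remain. For general tests and $M<2m$, we do not know whether the test-preemptive ratio equals $R(m,M)$. The small gap between Theorems 4 and 5 is also open.

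## A Proofs

Appendices A.1 and A.2 use the parameters of Section 2. Appendix A.3 uses those of Section 3.

### A.1 Proof of Proposition 2

Suppose the procedure stops in step 1. The piece of an untested uncertain job is at most $1/x$ times its head in the optimum. Every other piece is at most as long as the job's last operation in the optimum. Since $q\le\min(N,C)$, the makespan is at most

$$q-1+\frac Cx\le\Big(1-\frac1N+\frac1x\Big)C=cC.$$

Otherwise all jobs tested in step 2 have $u_j>1/x$, and $q\le L\le C$. If the procedure stops in step 3, Proposition 1 bounds the makespan by $q+C\le cC$.

Assume from now on that $L<q/x$. By (2),

$$\delta:=L-q<1/c\qquad\text{and}\qquad L-1\le xL.\tag{6}$$

Each machine of $\Sigma$ carries at most $q$ heads, so at least $n-(q-1)m\ge r$ machines carry exactly $q$. Step 4 is therefore possible. Each bundle started in step 5 ends by $q-1+L\le2L-1\le cL$.

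*Case 1: Some chosen machine of $\Sigma$ runs an uncertain job $j\notin U$ untested.*

Then $u_j\le1+\delta\le1+xL$. The jobs of $U$ have upper bounds at most $u_j$, so they run untested and end by time $L$.

The $q$ heads on a chosen machine cannot all be untested runs of jobs outside $U$, since their total would exceed $q/x$. So at least one of them contributes nothing to the bundle, which thus has length at most $L-1$. Placing one deferred bundle behind each job of $U$ gives makespan at most $2L-1\le cL$.

*Case 2: No chosen machine runs such a job untested.*

Then every deferred bundle has length at most $\delta$. Call $j\in U$ *long* if it is tested and $p_j>C-1$. The optimum runs a long job untested and has no other head on its machine. We count how many deferred bundles each machine can take, starting no earlier than $q$ and ending by $cC$.

- Each of the $e$ unused machines can take two, since $q+2\delta\le2L-1$.
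- Each of the $m-r$ machines with a bundle can take one, since $q-1+L+\delta=2L-1$.
- A job of $U$ that is not long ends by $q+\max(xL,C-1)$. By (6), its machine can take one.
- A long job satisfies $C\ge u_j>xL+1\ge q/x$, so it ends by $q+C\le cC$. Its machine can take one if $L\le xC$.

We are done unless there are $z\ge1$ long jobs and $xL+1<C<L/x$. By (2) this forces $L>N$, and hence $q=N$. Moreover,

$$C<\frac{N+1/c}{x}=N+\frac1c+\frac1{cx}<N+2.$$

If $r\le e+1$, the first two kinds of machines can take $2e+m-r\ge r$ bundles.

So let $r\ge e+2$. By (3), $n=(N-1)M+r\ge N(m-1)+2$. A long job is the only head on its machine in the optimum, so some other machine has at least $N+1$ heads. Thus $C\ge N+1$.

Since $C<N+2$, no machine of the optimum has more than $N+1$ heads. Hence $n-z\le(N+1)(m-z)$. This gives $Nz\le m+N-2<N(e+2)$, and so $z\le e+1$.

A machine whose job from $U$ is not long can now take two bundles, by the following two estimates.

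- We have $N+xL+2\delta=cL+\delta\le cC$, because $c(C-L)\ge c(1-\delta)>x>\delta$.
- We have $N+C-1+2\delta\le cC$, because $xC\ge x(N+1)=N+\frac{x^2}c\ge N+\frac{1-x}c=N-1+\frac2c$.

Together the machines can take $2e+(m-r)+2(r-z)\ge r$ bundles. ∎

### A.2 Proof of Proposition 3

Here $C\ge q\ge N+1$. Put

$$\sigma=c-\alpha=x\alpha-1=x-1/c\ge0.$$

Suppose the procedure stops in step 1. Then any $h$ uncertain jobs satisfy $\sum(u_j-1)\le x\max(h,q)$. In OFF's schedule for the lengths $\tau_j$, each machine has at most $C$ uncertain jobs. Replacing $\tau_j$ by $u_j$ adds at most $xC$ to each load, so the makespan is at most $cC$.

Otherwise let $k$ be the number of test rounds, so that $1\le k\le q$. Let $f$ be a job that finishes last, and let its piece have length $y$ and start at time $s$. Untested pieces are shorter than $\alpha<2$, so $y\le C$.

**Case 1: $s\le k$.** If $k\le N$, then $k\le xC$ and we are done. Let $k\ge N+1$.

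At least $(k-1)M+1$ jobs are tested. If $f$ is one of them then $\rho_f\ge y$, and otherwise $1+\rho_f\ge y$. By (1), $mC\ge(k-1)M+y$. If $y\le C-1$, then (3) and $C\ge N+1$ give

$$k+y\le1+\frac{mC-y}M+y\le C+\frac{(m-1)C+1}{M}\le C+\frac{NC}{N+1}\le cC.$$

Now let $y>C-1$, so that $f$ is uncertain. If $f$ were untested, we would have $n\ge NM+2>2m$ and $C\ge3$, contradicting $y<2$. Thus $p_f>C-1$, and the optimum runs $f$ untested as the only head on its machine.

Let $K=\lfloor C\rfloor$ and $d=K-q\ge0$. Then

$$(q-1)M\le n-1\le(m-1)K<\frac{NMK}{N+1}.\tag{7}$$

By integrality $(N+1)(q-1)\le NK-1$, that is, $q\le N(d+1)$. In particular $d\ge1$.

The makespan is at most $q+C$, so it suffices to have $q\le xK$. By (2) this is equivalent to $q\le Ncd$. It holds for $d\ge2$, since then $d+1\le cd$. It also holds for $d=1$ and $q\le2N-1$, since $Nc>2N-\frac12$.

Only $q=2N$ with $K=2N+1$ remains. Then (7) and (3) give

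$$r\le1+2M-(2N+1)(e+1)\le e.$$

As Procedure B was not chosen, $n\le2Nm$, which implies $M>2Ne$. Also $e\ge r\ge1$, so the pair is exceptional by (4). The makespan is at most $2N+C\le(2-\frac1{2N+1})C$.

**Case 2: $s>k$.** No machine is idle before $s$. Indeed, if one were idle before $k$, the only pieces left at time $k$ would come from the last round, and all of them would start at $k$. After time $k$, the piece of $f$ is waiting.

Every piece started before that of $f$ has length at least $y$. This needs an argument only for pieces started before time $k$, when $f$ is tested in the last round. In that case one of the machines finishing a test at time $k$ takes a piece that has been available since $k-1$. That piece has length at least $y$, and all pieces started before $k$ were preferred to it.

Call a job *early* if it is $f$ or its piece starts before that of $f$ in the algorithm's order. There are at least $M+1$ early jobs. Let $b_j$ be the time spent on the test of $j$, plus the length of its piece if $j$ is early. Define the *slack* of $j$ as $\gamma_j=c\rho_j-b_j$. Then

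$$Ms+y\le\sum_jb_j\le cmC-\sum_j\gamma_j.$$

To prove $s+y\le cC$, it therefore suffices to show

$$\sum_j\gamma_j+e(cC-y)\ge(m-1)y.\tag{8}$$

We first note that $cC-y\ge N\alpha$. For $y\le\alpha$ this follows from $c\ge\alpha$ and $C\ge N+1$. For $y>\alpha$, more than $m$ jobs have $p_j\ge y$, so $y\le C/2$. Since $x\ge\frac N{N+1}$, we get

$$cC-y\ge\Big(x+\frac12\Big)(N+1)\ge N+\frac{N+1}2\ge N\alpha.$$

Let $v=\max(y,\alpha)$. As $m-1\le Ne+N-1$, inequality (8) follows from

$$\sum_j\gamma_j\ge(N-1)\alpha+(m-1)(v-\alpha).\tag{9}$$

Trivial jobs have nonnegative slack. With $g(w)=\min(x,xw-1)$, every uncertain job satisfies $\gamma_j\ge g(\max(u_j,v))$:

- If $j$ is not early, then $\gamma_j\ge c-1=x$.
- If $j$ is early and untested, then $y\le u_j<\alpha=v$, and $\gamma_j\ge c-\alpha=g(\alpha)$.
- If $j$ is early and tested with $\rho_j=1+p_j$, then $\gamma_j=x(1+p_j)\ge x$.
- If $j$ is early and tested with $\rho_j=u_j$, then $u_j\ge v$ and $\gamma_j\ge xu_j-1$.

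In the last two cases we also have $\gamma_j\ge xy-1$.

Let $v'=\min(v,1+1/x)$. We add up three contributions to the total slack.

First, the $q$ largest upper bounds satisfy $\sum(u_j-\alpha)>q\sigma$, because step 1 did not apply. Since $g(w)=\sigma+\min(1/c,x(w-\alpha))$ for $w\ge\alpha$, these jobs contribute at least $q\sigma+\min(1/c,xq\sigma)$.

Second, each of the other $n-q\ge N(M-1)$ uncertain jobs contributes at least $g(v)=\sigma+x(v'-\alpha)$. Here $xN(M-1)\ge m-1$. For $N\ge2$ this holds because $xN\ge1$. For $N=1$ it holds because $M-1\ge2(m-1)$ and $x>1/2$.

Third, suppose $v>v'$. Then $v=y>\alpha$, all early jobs are tested, and each has slack at least $xy-1=x+x(v-v')$. So far we have counted at most $x$ per job. The early jobs thus contribute a further $(M+1)x(v-v')\ge(m-1)(v-v')$.

Since $n\ge NM+1\ge N^2+1$, inequality (9) reduces to

$$(N^2+1)\sigma+\min(1/c,xq\sigma)\ge(N-1)\alpha.$$

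This is clear for $N=1$. For $N\ge2$ we have $q\ge3$, $x\ge0.78$, $\sigma\ge0.219$ and $\alpha\le1.562$, so the minimum is at least $1/2$. For $N=2$ the left side is then at least $1.595$. For $N\ge3$ we have $\sigma\ge0.3$, and $0.3N^2+0.8\ge1.562(N-1)$ holds for every real $N$. ∎

### A.3 Proof of Theorem 4

Let $T=xW$ and $\sigma=x-1/c\ge0$. We use $x<1$, $Mx\ge m-1+\frac2{m+2}$ and $h_j\le\tau_j$. We first establish four estimates.

*Fronts.* Whether or not $\ell$ exists, $\sum_jh_j\le(m-1)W+(W-m)$. Since $W\le m+2$, we have $W-m\le\frac{2W}{m+2}$. Hence

$$\sum_jh_j\le MT,\qquad T_0\le\min(T,S/M).\tag{10}$$

*Tails.* Every $j\ne\ell$ has $d_j\le\rho_j$. In addition,

$$\begin{aligned}
d_\ell&\le2A-W\le cA-T,\\
d_j&\le\tau_j/c\le xC&&\text{if $j\ne\ell$ is untested,}\\
d_j&\le(c+1)(\rho_j-\tau_j)&&\text{if $j$ is tested.}
\end{aligned}\tag{11}$$

The last line holds because $u_j\ge\alpha t_j$ implies $u_j-t_j\ge u_j/(c+1)$.

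*Total work.* Every $j\ne\ell$ satisfies $p_j^A\le c\rho_j-\sigma\tau_j$. For an untested job this follows from $u_j\le\alpha\tau_j$. For a tested job, $c\rho_j-p_j^A\ge\min(xt_j,xu_j-t_j)\ge\sigma t_j$. Also $p_\ell^A<m+2\le cC$. We claim that

$$\sum_jp_j^A\le cMC.\tag{12}$$

This is immediate if $\ell$ does not exist or if $e\ge1$. For $e=0$ we have $c\ge7/4$ and $\sigma>1/6$. Using $\rho_\ell\ge t^*>2$, we obtain

$$\sum_jp_j^A-cmC\le m+2-ct^*-\sigma(S-t^*)\le m+2-\frac72-\frac{(m-1)(m+2)}6<0.$$

*Single jobs.* Every job satisfies

$$T_0+d_j\le cC.\tag{13}$$

For untested jobs, including $\ell$, this follows from (10), (11) and $S/M\le C$.

If $j$ is tested and $\rho_j=t_j+p_j$, then $MT_0+p_j\le S+p_j\le mC$. Hence $T_0+p_j\le C+\frac{m-1}MC\le cC$.

Now let $j$ be tested with $\rho_j=u_j$. If $u_j\ge m+2$, then $T\le xC$. Otherwise $t_j\le t^*$, so $S-t^*+u_j\le mC$ and hence $W\le C+(C-u_j)$. In both cases $T+u_j\le cC$.

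*The makespan.* We analyze the schedule with shared rates. Its rates change finitely often, and the order of the remaining lengths of two available tails is never reversed. Suppose that its makespan is $F>cC$, and let $Z$ be the set of jobs that finish at $F$.

A job of $Z$ running at rate $1$ throughout $(T_0,F)$ would give $F=p_j^A$ or $F=T_0+d_j$, and both are at most $cC$. So there is a last time $\theta\in(T_0,F]$ just before which some job of $Z$ runs at a rate below $1$.

Let $z$ be the number of fronts of length at least $\theta$, and put $k=M-z\ge1$. Just before $\theta$, at least $k+1$ available tails, including that of the slowed job, have a remaining length at least as large as its own. Their jobs belong to $Z$ and run at rate $1$ after $\theta$. We therefore have a set $Y$ of $k+1$ jobs whose tails have remaining length exactly $D=F-\theta$ at time $\theta$.

Together with the $z$ jobs whose fronts are running, these are $M+1$ unfinished jobs. Hence no machine is idle before $\theta$.

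If $z=0$, the total work is at least $M\theta+MD=MF$, contradicting (12). So $z\ge1$. Then $\theta\le C$, and thus $D>xC$. Since $Y$ contains a job other than $\ell$, we also have $D\le C$, and thus $\theta>xC$.

*Case 1: $\ell\notin Y$, or $\ell$ does not exist.* By (1) and $\theta+D>cC$,

$$mC\ge z\theta+(k+1)D>cC+(M-1)xC=C+MxC\ge mC,$$

a contradiction.

*Case 2: $\ell\in Y$.* Put $\Delta=C-A\ge0$. By (11),

$$D\le d_\ell\le cA-T<D+(\theta-T)-c\Delta.\tag{14}$$

Thus $\theta-T>c\Delta$. Since $T\ge xA$, this gives $\theta>xC+\Delta$.

Before $\theta$, each of our $M+1$ jobs is either in its front or has a remaining tail of length at least $D$. So no tail shorter than $D$ is processed before $\theta$. By (10), the tails of length at least $D$ have total length at least $M(\theta-T)+(k+1)D$.

Since $D>xC$, these tails belong to $\ell$ or to tested jobs. By (11) and (1), the tails of tested jobs sum to at most $(c+1)m\Delta$. With (14) we obtain

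$$(c+1)m\Delta>(M-1)(\theta-T)+kD+c\Delta\ge Mc\Delta+kD,$$

and therefore

$$(m-ce)\Delta>kxC.\tag{15}$$

In particular $\Delta>0$ and $m>ce$.

Next we apply (1) to the $z$ jobs with running fronts and to $Y\setminus\{\ell\}$:

$$mC\ge z\theta+kD>cC+(z-1)(xC+\Delta)+(k-1)xC=C+(M-1)xC+(z-1)\Delta.$$

Since $Mx\ge m-1$, this gives $(z-1)\Delta<xC$. By (15), $z-1<m-ce$, that is, $k>e+ce-1$. As $k\ge1$, it follows that $k\ge e+1$.

Finally, $\Delta<\theta-xC\le(1-x)C$. Inserting this and $k\ge e+1$ into (15) yields $(m-ce)(1-x)>(e+1)x$, or

$$m>(M+1)x+ce(1-x).$$

For $e\ge1$ the right side is at least $Mx+1\ge m$. For $e=0$ it equals $(m+1)^2/(m+2)>m$. Both are contradictions, so $F\le cC$. ∎
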